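# Exact Sample–Memory Curves for Finite-State Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A time-invariant machine with $S$ states reads i.i.d. samples and must decide which of two distributions produced them. Hellman and Cover (1970) solved this problem for unlimited data. The exact trade-off between states and samples has remained open, even for a coin. **Methodology/results:** We determine the trade-off when the horizon is geometric and when the machine chooses its own stopping time. For every pair of mutually absolutely continuous distributions and every $S$, the design problem is equivalent to covering a function on the real line by $S$ weighted translates of one kernel. Solving the covering problem gives the whole sample–memory curve with sharp constants. To tell $\mathrm{Ber}(\frac12+\varepsilon)$ from $\mathrm{Ber}(\frac12-\varepsilon)$ with error $\delta$ and mean horizon $t/\varepsilon^2$, the least number of states as $\varepsilon\to0$ is
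$$\frac{1+o(1)}{4\varepsilon}\int_0^{\log\frac{1-\delta}{\delta}}\frac{dv}{1-\sinh(v/2)/\sqrt{2t}},$$
whenever the denominator stays positive. **Implications:** The results give the exchange rate between memory and data, and show where on the belief axis a learner should place its states.

## 1. Introduction

A learner that processes a stream is limited by the data it sees and by what it can store. For testing between two known distributions, each limit is understood on its own. With unlimited memory, the likelihood-ratio test is optimal. With unlimited data, Hellman and Cover (1970) found the smallest error of an $S$-state machine.

These two answers are the endpoints of the *sample–memory curve*, which lists the least number of states needed at each sample size. In their survey, Berg et al. (2024, §2) write: "we are currently unaware of any non-trivial problem for which the sample-memory curve at level $\delta$ is completely known." This paper asks what that curve is for binary testing.

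The answer depends on how the stream ends. As the survey observes, a time-invariant machine can exploit a horizon that is known exactly. We study two standard models in which no such horizon exists. In the first, the stream ends at a geometric time with mean $n$, as in Wilson (2014). In the second, the machine halts by itself, as in Wald (1947). The survey instead takes the worst error over all times after $n$, and we do not determine the curve under that convention (see §7).

**Main Results.** Theorem 1 characterizes exactly what $S$ states can achieve at a geometric horizon. Theorem 2 turns this characterization into a single integral for the least number of states, with relative error tending to zero as individual samples become weak. Proposition 1 evaluates the integral for the coin. All lower bounds hold for arbitrary randomized machines with arbitrary transition graphs.

**Technical Contributions.** There are two difficulties. The first is that the error depends on the transition rule through a matrix inverse, and the rule may have any topology. We eliminate the rule altogether. Only the probabilities of the states under the two hypotheses remain, and Blackwell's comparison theorem says which of these are realizable.

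The second difficulty is that the resulting covering condition refers to itself: the function to be covered depends on the translates that cover it. We resolve this by tracking one scalar along the belief axis. Its increments are controlled, from above and below, by the efficient frontier of a simpler covering problem.

**Free Stopping Variation.** When the machine chooses when to halt, the same kernel must cover a fixed target (Theorem 3). The optimal combined cost of states and samples is again an integral (Theorem 4). Its error bound is uniform, and covers both weak samples and small error probabilities.

**Organization of the Paper.** §2 reviews earlier work, §3 states the model, and §4 defines the kernel and the frontier. §5 treats the geometric horizon and §6 treats free stopping. §7 and §8 discuss the results and conclude. All proofs are in the Electronic Companion.

## 2. Related Literature

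Hellman and Cover (1970) showed that the best long-run error with $S$ states is $1/(1+\gamma^{(S-1)/2})$, where $\gamma$ is the ratio of the largest likelihood ratio to the smallest. Berg et al. (2020) study deterministic machines, and Managoli and Prabhakaran (2026) study adversarial samples, both in the long run. For finite samples, Flower and Hellman (1972) optimized machines for the symmetric coin numerically. Cover et al. (1976) obtained structural results and analyzed two-state machines.

The closest study is Wilson (2014), whose geometric-horizon model we adopt. She derives the qualitative structure of optimal machines and analyzes the limit $n\to\infty$ with $S$ fixed. We take from Hellman and Cover, and from her, the idea of attaching a likelihood ratio to each state. What we add is a necessary and sufficient condition on those ratios, and the optimal value when both resources are scarce.

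Memory–sample trade-offs are also studied for branching programs, whose update may change with time. Examples are Raz (2016) for parity learning and Braverman et al. (2021) for the coin problem. Those bounds concern orders of growth, in a different model.

Several tools are borrowed. Our kernel is a rescaling of the statistical information of DeGroot (1962), and the comparison theorem is due to Blackwell (1953). Rost (1971) characterized attainable stopping distributions by potential inequalities, without a memory constraint. Selecting from a convex efficient frontier by a state-dependent price is a technique of one-dimensional diffusion control (Radner and Shepp 1996, Harrison and Sunar 2015, Wang 2026).

## 3. Model Formulation

Let $P\ne Q$ be mutually absolutely continuous probability measures. Write $L=dP/dQ$, $\ell=\log L$ and $D=\mathbb E_P\ell$. The samples $X_1,X_2,\dots$ are i.i.d. from $P$ or from $Q$.

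A *machine* consists of a finite state set, an initial law $\iota$ and a transition rule $K$. Its state evolves as
$$Z_0\sim\iota,\qquad Z_j\sim K(\,\cdot\mid Z_{j-1},X_j).$$

In the *geometric horizon case*, each state is labeled $P$ or $Q$. The machine outputs the label of $Z_N$, where $N$ is independent of everything else and geometric on $\{0,1,\dots\}$ with mean $n$. Its error is the average of its two error probabilities. The sample–memory curve $S^*(n,\delta)$ is the least number of states with which error at most $\delta$ is attainable, and is infinite if no number suffices.

In the *free stopping case*, the machine has $S$ working states and two halting states, labeled $P$ and $Q$. It reads $\tau$ samples before halting. We write $\alpha$ and $\beta$ for its error probabilities under $P$ and $Q$, and $\bar n=(\mathbb E_P\tau+\mathbb E_Q\tau)/2$ for its mean sample size.

### 3.1. Discussion about Model Assumptions

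As in Hellman and Cover, the rule $K$ may be randomized but cannot depend on time. A deterministic initial state would cost at most one more state and, with free stopping, one more sample.

The geometric horizon is memoryless, so elapsed time reveals nothing about when the stream will end. The error at time $N$ is also the discounted average of the errors at all times. For a fixed machine, it tends to Hellman and Cover's long-run average error as $n\to\infty$.

### 3.2. Summary of Model Elements

We are given $P$, $Q$ and a level $\delta\in(0,\frac12)$, and we put
$$A=\log\frac{1-\delta}{\delta}.$$
In §5 the mean horizon $n$ is also given. In §6 the sample size is a decision.

The *coin* is the pair $P=\mathrm{Ber}(p)$, $Q=\mathrm{Ber}(1-p)$ with $p=\frac12+\varepsilon$. For the coin, $\ell=\pm a$ with $a=\log\frac p{1-p}$.

## 4. Preliminaries

**Definition 1.** The *kernel* of $(P,Q)$ is
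$$k(u)=\mathbb E_Q(L-e^u)^+-(1-e^u)^+,\qquad u\in\mathbb R.$$

The kernel measures how much one sample helps with a decision whose log-likelihood threshold is $u$. It is a bump with its peak at zero and with area $D$ (Lemma 1).

**Definition 2.** A *cover of length* $R>0$ is a finite list of *atoms*, with positions $u_s\in\mathbb R$ and weights $w_s\ge0$, such that
$$\sum_s w_s\,k(u-u_s)\ge1$$
on a closed interval of length $R$. We write $S$ for the number of atoms and $W$ for their total weight.

Atoms will correspond to states, and weights to samples. The pair $(S/R,\,W/R)$ gives the states and samples that a cover spends per unit of evidence. The *efficient frontier* is the lower-left boundary of the closure of the set of these pairs. It is convex, because covers can be laid end to end. We record its supporting lines in two ways.

**Definition 3.** The *reach* at price $\lambda\ge0$ and the *unit cost* at price $x\ge0$ are
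$$M(\lambda)=\sup_{\text{covers}}\frac{(R-\lambda W)^+}{S},\qquad \psi(x)=\inf_{\text{covers}}\frac{S+xW}{R}.$$

A tilde denotes the same object for the swapped pair $(Q,P)$. When $\ell$ is bounded, Lemma 2(b) shows that covers of a fixed length approximate $M$ and $\psi$ with an explicit error.

For the coin, equally spaced atoms trace out the entire frontier (Lemma 3). With
$$d(\theta)=(1-p)(e^{2a-\theta}-1),$$
we have
$$M(\lambda)=\max_{a\le\theta<2a}\Big(\theta-\frac{\lambda}{d(\theta)}\Big)^+,\qquad \psi(x)=\min_{a\le\theta<2a}\frac{1+x/d(\theta)}{\theta}.\tag{1}$$

## 5. Geometric Horizon Case

### 5.1. High-Level: The Curve for the Coin

**Proposition 1.** *Fix $\delta$, and let $t_0=\frac{(1-2\delta)^2}{8\delta(1-\delta)}$. For the coin, let $\varepsilon\to0$ with $n=t/\varepsilon^2$. If $t>t_0$, then*
$$4\varepsilon\,S^*(n,\delta)\longrightarrow\int_0^A\frac{dv}{1-\sinh(v/2)/\sqrt{2t}}.\tag{2}$$
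*If $0<t\le t_0$, then $\varepsilon S^*(n,\delta)\to\infty$.*

**Interpretation of Proposition 1.** The machine must be able to accumulate $A$ units of log-likelihood in either direction. The integrand is the memory cost of each unit. With unlimited data it equals one throughout. A finite horizon raises it, because a machine that saves states discards information and therefore moves slowly.

### 5.2. Detailed Characterization of the Curve

The first theorem involves no approximation.

**Theorem 1.** *Let $w$ and $q$ be positive probability vectors on $S$ states, and let $u_s=\log(w_s/q_s)$. There is a machine on these states for which $Z_N$ has law $w$ under $P$ and law $q$ under $Q$ if and only if, for all $u\in\mathbb R$,*
$$n\sum_s w_s\,k(u-u_s)\ \ge\ g(u):=\sum_s w_s(1-e^{u-u_s})^+-(1-e^u)^+.\tag{3}$$
*Consequently, $S^*(n,\delta)$ is the least $S$ for which (3) has a solution with $g(0)\ge1-2\delta$.*

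Here $g$ is the kernel of the pair $(w,q)$. Condition (3) says that, at every threshold, the information in memory is at most $n$ times the information that one more sample would add.

The second theorem solves (3) when individual samples are weak. Define
$$\lambda(v)=\frac{4\sinh^2(v/2)}{n}=\frac{(e^v-1)(1-e^{-v})}{n}.$$

**Theorem 2.** *Fix $\delta$ and $c>0$. As $a\to0$, uniformly over all pairs with $|\ell|\le a$ and all $n$ with $M(\lambda(A))\ge ca$,*
$$S^*(n,\delta)=(2+o(1))\int_0^A\frac{dv}{M(\lambda(v))}.$$

By Lemma 2(d), the hypothesis holds whenever $D$ is of order $a^2$ and $n$ exceeds $4\sinh^2(A/2)/D$ by a fixed factor greater than one. At or below that sample size, $M(\lambda(A))=0$.

**Intuition.** Order the states by their positions $u_s$. Let $v(x)$ be the amount by which the pooled log-likelihood ratio of the states above $x$ exceeds $x$. It is zero at the top state and must grow to $A$ at $x=0$.

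Lowering $x$ by $R$ adds $R$ to $v$. However, the states that cover this stretch dilute the pool, which subtracts about $\lambda(v)W$. The best net gain per state is therefore $M(\lambda(v))$. The factor two accounts for the two sides of the axis.

### 5.3. Comparison with the Two Classical Limits

As $t\to\infty$, the right side of (2) is
$$A+\sqrt{2/t}\,\big(\cosh(A/2)-1\big)+O(1/t).$$
The first term is the Hellman–Cover value. As $t\downarrow t_0$, the integral diverges logarithmically. The two resources therefore cannot be minimized together. For example, with $\delta=0.1$ and $t=4t_0$, a machine needs about $1.34$ times the Hellman–Cover number of states.

## 6. Extension: Free Stopping Case

### 6.1. High-Level: The Curve for the Coin

For $0\le u\le A$, let
$$G(u)=\tfrac12(1-\delta-\delta e^u)(1+e^{-u}).$$
We call a limiting pair of resource levels *optimal* if machines with $\alpha,\beta\le\delta$ attain it, and no such machines can lower one coordinate without raising the other.

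**Proposition 2.** *Consider the coin.*

*(a) Fix $\delta$ and let $\varepsilon\to0$. For $m>0$, put $y=\sqrt{mG/(1+mG)}$. The following limits are optimal:*
$$4\varepsilon S\to\int_0^A(1+y)\,du,\qquad 16\varepsilon^2\bar n\to\int_0^A G\,\frac{(1+y)^2}{y}\,du.$$

*(b) Fix $p$ and let $\delta\to0$. For each $\theta\in[a,2a)$, the following limits are optimal:*
$$\frac SA\to\frac2\theta,\qquad \frac{\bar n}{A}\to\frac1{\theta\,d(\theta)}.$$

Both curves run from Wald's sequential test ($m\to\infty$ or $\theta=a$) to the Hellman–Cover limit ($m\to0$ or $\theta\to2a$). Eliminating $\theta$ from (b) gives the optimal error exponent for $S\le2(2p-1)\bar n$:
$$\log\frac1\delta\sim aS-\frac S2\log\Big(1+\frac{S}{2(1-p)\bar n}\Big).$$

### 6.2. Detailed Characterization of the Curve

**Theorem 3.** *Let $\alpha+\beta<1$ and $n_P,n_Q<\infty$. The following are equivalent.*

*(i) Some machine with at most $S$ working states has errors at most $(\alpha,\beta)$, with $\mathbb E_P\tau\le n_P$ and $\mathbb E_Q\tau\le n_Q$.*

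*(ii) There are $S$ atoms with $\sum_s w_s\le n_P$ and $\sum_s w_se^{-u_s}\le n_Q$ such that, for all $u\in\mathbb R$,*
$$\sum_s w_s\,k(u-u_s)\ \ge\ g_{\alpha,\beta}(u):=\big[\min\{1-\alpha-\beta e^u,\ (1-\beta)e^u-\alpha\}\big]^+.\tag{4}$$

Now charge one unit per state and $\mu>0$ units per sample. Let $V(\mu)$ be the infimum of $S+\mu\bar n$ over machines with $\alpha,\beta\le\delta$.

**Theorem 4.** *If $|\ell|\le a\le A$, then for every $\mu>0$,*
$$V(\mu)=\Big(1+O\big(\sqrt{a/A}\big)\Big)\int_0^A\Big[\psi(\mu G(u))+\tilde\psi(\mu G(u))\Big]du.$$
*The implied constant is absolute.*

### 6.3. Comparison with Wald's Test

Wald's test corresponds to $y\equiv1$ in Proposition 2(a). The factor $(1+y)^2/y$ has zero derivative there, so the first savings in memory cost almost no samples.

The optimal $y$ minimizes a weighted sum of the two integrals pointwise, so the curve is at least as good as any constant choice of $y$. The choice $y\equiv\frac12$ shows that, at every level $\delta$, a quarter of the states of Wald's test can be saved for at most $12.5\%$ more samples.

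## 7. Discussion

The distributions enter both models only through the kernel $k$. To leading order, they enter only through its efficient frontier.

For the coin, the price $\lambda(v)$ selects the spacing
$$\theta\approx a\Big(2-\frac{\sinh(v/2)}{\sqrt{2t}}\Big).$$
An asymptotically optimal machine therefore places its states densely where it is undecided, and sparsely where it is confident.

The results have three limitations.

- Theorems 2 and 4 assume a bounded likelihood ratio, although Theorems 1 and 3 do not.
- We evaluate the frontier in closed form only for the symmetric coin.
- We do not determine the curve under the survey's convention, where the error must be at most $\delta$ at every time from $n'$ on. We obtain only a lower bound there: since $\Pr(N<n')\le n'/n$, such a machine needs at least $S^*(n,\delta+n'/n)$ states whenever $\delta+n'/n<\frac12$.

## 8. Conclusion

With a geometric horizon or with free stopping, finite-state testing is exactly a covering problem on the line. This equivalence gives sample–memory curves with sharp constants, joining the Hellman–Cover limit to the unconstrained one. To our knowledge, these are the first such curves for hypothesis testing. Deterministic horizons and three or more hypotheses remain to be treated.

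## References

Berg T, Ordentlich O, Shayevitz O (2024) Statistical inference with limited memory: A survey. arXiv:2312.15225.

Berg T, Shayevitz O, Ordentlich O (2020) Binary hypothesis testing with deterministic finite-memory decision rules. arXiv:2005.07445.

Blackwell D (1953) Equivalent comparisons of experiments. *Ann. Math. Statist.* 24:265–272.

Braverman M, Garg S, Zamir O (2021) Tight space complexity of the coin problem. *Proc. FOCS*.

Cover TM, Freedman MA, Hellman ME (1976) Optimal finite memory learning algorithms for the finite sample problem. *Inform. Control* 30:49–85.

DeGroot MH (1962) Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33:404–419.

Flower RA, Hellman ME (1972) Hypothesis testing with finite memory in finite time. *IEEE Trans. Inform. Theory* 18:429–431.

Harrison JM, Sunar N (2015) Investment timing with incomplete information and multiple means of learning. *Oper. Res.* 63:442–457.

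Hellman ME, Cover TM (1970) Learning with finite memory. *Ann. Math. Statist.* 41:765–782.

Managoli MA, Prabhakaran VM (2026) Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

Radner R, Shepp L (1996) Risk vs. profit potential: A model for corporate strategy. *J. Econom. Dynam. Control* 20:1373–1393.

Raz R (2016) Fast learning requires good memory: A time-space lower bound for parity learning. *Proc. FOCS*.

Rost H (1971) The stopping distributions of a Markov process. *Invent. Math.* 14:1–16.

Wald A (1947) *Sequential Analysis* (Wiley).

Wang Z (2026) Strategies for milestone-driven start-ups in multi-activity settings. arXiv:2607.27563.

Wilson A (2014) Bounded memory and biases in information processing. *Econometrica* 82:2257–2294.

---

# The Electronic Companion

Appendix A treats the geometric horizon and Appendix B treats free stopping. Lemmas 1–3 are proved in Appendix C, independently of the theorems.

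We use one external result. For a pair $E=(\nu,\nu')$ of finite measures, define
$$\Phi_E(u)=\int(d\nu-e^u\,d\nu')^+.$$

**Theorem A (Blackwell 1953, comparison of dichotomies).** *Let $E$ and $F$ be pairs of finite nonzero measures with the same two total masses, with $F$ on a finite set. A single Markov kernel carries the two measures of $E$ to those of $F$ if and only if $\Phi_E\ge\Phi_F$ on $\mathbb R$.*

The theorem is usually stated for probability measures. Normalization shifts and rescales $\Phi_E$ and $\Phi_F$ in the same way, so the two forms are equivalent.

The function $\Phi$ is additive over disjoint unions of sample spaces. If $q_s=w_se^{-u_s}$, Definition 1 gives
$$\Phi_{(w_sP,\,q_sQ)}(u)=w_s\,k(u-u_s)+(w_s-e^uq_s)^+.\tag{5}$$

## A. Proof of Results for the Geometric Horizon Case

### A.1. Proof of Theorem 1

Let $K_P(s,s')=\int K(s'\mid s,x)\,P(dx)$, and define $K_Q$ likewise. Under $P$, the law of $Z_N$ is $\sum_{j\ge0}n^j(n+1)^{-j-1}\iota K_P^j$. The two laws of $Z_N$ are therefore the unique solutions of
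$$(n+1)w=\iota+n\,wK_P,\qquad (n+1)q=\iota+n\,qK_Q.\tag{6}$$

Let $E$ be the disjoint union of the pairs $(nw_sP,\,nq_sQ)$ and of one extra point with masses $(1,1)$. Let $F=((n+1)w,(n+1)q)$. A Markov kernel from the space of $E$ to the states is the same thing as a rule $K$ together with an initial law $\iota$. It carries $E$ to $F$ exactly when (6) holds. By (5),
$$\Phi_E(u)-\Phi_F(u)=n\sum_sw_s\,k(u-u_s)-g(u).$$
Theorem A now gives the equivalence.

For any machine, $w_s$ and $q_s$ vanish together, because $P$ and $Q$ are mutually absolutely continuous. Such states can be deleted. The best labeling has error $\frac12\sum_s\min(w_s,q_s)=\frac12(1-g(0))$, which proves the last claim. ∎

### A.2. Proof of Theorem 2

#### Step I: Notation and Symmetry

Fix $\eta\in(0,A)$ and put $r=\sqrt a$. Implied constants may depend on $\delta$, $c$ and $\eta$ only. Define
$$H(v)=M(\lambda(\min\{v,A\})),\qquad I(v)=\int_0^v\frac{dv'}{H(v')}.$$
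By the hypothesis and Lemma 2(a), $H$ is nonincreasing and lies in $[ca,2a]$. Hence $I$ is convex and increasing, has slope at most $1/(ca)$, and satisfies $I(A)\ge A/(2a)$.

We show that $S^*=(2+o(1))I(A)$ up to an additive error of at most $3\eta/(ca)$. Letting $\eta\to0$ then proves the theorem.

Swapping the hypotheses replaces $(w_s,u_s)$ by $(q_s,-u_s)$. By Lemma 1, applied to both $k$ and $g$, condition (3) at $u$ is equivalent to the swapped condition at $-u$. By Lemma 2(c), $\tilde H=(1+O(a))H$. It therefore suffices to analyze the half-line $u\ge0$, where
$$g(u)=\sum_sw_s(1-e^{u-u_s})^+.$$
This function is nonincreasing and involves only the atoms above $u$.

#### Step II: Lower Bound

Take a solution of (3) with $g(0)\ge1-2\delta$. For $x\ge0$, let $\bar w(x)$ and $\bar q(x)$ be the sums of $w_s$ and $q_s$ over the atoms with $u_s>x$. Define
$$v(x)=\log\frac{\bar w(x)}{\bar q(x)}-x,$$
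and set $v(x)=0$ if there are no such atoms. Then
$$g(x)=\bar w(x)(1-e^{-v(x)}),\qquad v(x)\le v(x+r)+r.\tag{7}$$
The inequality holds because discarding the lowest atoms raises the pooled likelihood ratio. If no atom exceeds $x+r$, it holds because $v(x)\le r$.

Write $v_j=v(jr)$, and let $S_j$ be the number of atoms in $(jr,(j+1)r]$. We claim that
$$v_{j+1}>\eta\quad\Longrightarrow\quad v_j-v_{j+1}\le(1+o(1))\,H(v_{j+1})\,S_j.\tag{8}$$

Put $x=jr$, and let the atoms in $(x,x+r]$ have total weight $\omega\,\bar w(x+r)$. On $[x+a,\,x+r-a]$, only these atoms contribute to the left side of (3), while the right side is at least $g(x+r)>0$. After multiplication by $n/g(x+r)$, they form a cover of length $r-2a$ with weight $n\omega/(1-e^{-v_{j+1}})$. The definition of $M$ at price $\lambda(v_{j+1})$, and Lemma 2(a), give
$$r-2a\le\omega(e^{v_{j+1}}-1)+H(v_{j+1})S_j,\qquad S_j\ge\frac{r-2a}{2a}.\tag{9}$$

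Each of these atoms has $q_s\ge w_se^{-x-r}$. Adding them to the pool therefore gives
$$v_j\le v_{j+1}+r-h(\omega),\qquad h(\omega)=\log\Big(1+\frac{\omega(e^{v_{j+1}}-1)}{1+\omega}\Big).$$
The function $h$ is increasing. Let $b=(r-2a-H(v_{j+1})S_j)^+\le r$. By (9), $\omega\ge\omega_0:=b/(e^{v_{j+1}}-1)$, and $\omega_0\le r/\eta$. Hence
$$h(\omega)\ge\log\Big(1+\frac b{1+\omega_0}\Big)\ge b-O(r^2).$$
It follows that $v_j-v_{j+1}\le H(v_{j+1})S_j+O(a)$. For small $a$, the second inequality in (9) gives $H(v_{j+1})S_j\ge cr/4$. Since $a=o(r)$, this proves (8).

By (7), $v_j-r\le v_{j+1}$. Since $1/H$ is nondecreasing, (8) implies that whenever $v_{j+1}>\eta$,
$$I((v_j-r)^+)-I((v_{j+1}-r)^+)\le(1+o(1))S_j.$$
Let $J\ge0$ be the first index with $v_{J+1}\le\eta$, so that $v_J-r\le\eta$. Summing over $j<J$ gives
$$I(v_0)\le(1+o(1))S_++\frac{\eta+r}{ca},\tag{10}$$
where $S_+$ counts the atoms with $u_s>0$. The same bound holds for the swapped quantity $\tilde v_0$ and the atoms with $u_s<0$.

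It remains to compare $v_0+\tilde v_0$ with $2A$. Let $T=g(0)$, $q_+=\bar q(0)$ and $w_-=\sum_{u_s<0}w_s$. Then $q_++w_-\le1-T$. The function $z\mapsto\log(1+T/z)$ is convex and decreasing, so
$$v_0+\tilde v_0=\log\Big(1+\frac T{q_+}\Big)+\log\Big(1+\frac T{w_-}\Big)\ge2\log\frac{1+T}{1-T}\ge2A.$$
Convexity of $I$ gives $I(v_0)+I(\tilde v_0)\ge2I(A)$. Adding the two copies of (10) proves the lower bound.

#### Step III: Construction of One Half

We place atoms from right to left. Begin with one atom of weight 1 at $x_0=0$, and put $x_j=-jr$. After $j$ stages, all atoms lie in $[x_j,0]$. Let $\bar w_j$ and $\bar q_j$ be the sums of $w_s$ and $w_se^{-u_s}$ over these atoms, and now write
$$v_j=\log(\bar w_j/\bar q_j)-x_j.$$
Thus $v_0=0$. We stop as soon as $v_j\ge A$.

Suppose $0\le v_j<A$, and let $v'=\max\{v_j,\eta\}$. Apply Lemma 2(b) with the prices $\lambda(v')$ and $(1-a)H(v')$. It gives a cover of $[x_{j+1},x_j]$, with $S_j$ atoms inside that interval and weight $W_j$, such that
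$$r-\lambda(v')W_j\ge(1-a)H(v')S_j-3a.\tag{11}$$
By Lemma 2(a), $H(v')S_j\ge cr/2$. The right side of (11) is therefore positive for small $a$. Since $\lambda(v')\ge\eta^2/n$, we get $W_j/n\le r/\eta^2$.

Add this cover, with its weights multiplied by $\bar w_j(1-e^{-v_j}+\sqrt r)/n$. The added weight is $\omega\bar w_j$, where
$$\omega=(1-e^{-v_j}+\sqrt r)\,W_j/n=O(r).$$
Because the new atoms lie in $[x_{j+1},x_j]$, there is $\rho\in[0,r]$ with
$$v_{j+1}=v_j+r-\log\frac{1+\omega e^{v_j+\rho}}{1+\omega}=v_j+r-\lambda(v_j)W_j+O(r^{3/2}).$$
Together with (11) and $\lambda(v_j)\le\lambda(v')$, this gives
$$(1-o(1))\,H(v')S_j\ \le\ v_{j+1}-v_j\ \le\ r.\tag{12}$$
Each stage thus increases $v_j$ by at least $cr/4$, and the construction terminates.

We next verify the covering condition. For $u\in[x_{j+1},x_j]$, atoms from later stages do not lie above $u$. Therefore, for small $a$,
$$\begin{aligned}
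\sum_sw_s(1-e^{u-u_s})^+&\le\bar w_j(1+\omega)(1-e^{-v_{j+1}})\\
&\le\bar w_j(1-e^{-v_j}+\sqrt r)\\
&\le n\sum_sw_s\,k(u-u_s).
\end{aligned}$$
For $u\ge0$, the left side is zero.

Finally, we count the atoms using (12). The stages with $v_j<\eta$ use at most $(1+o(1))(\eta+r)/(ca)$ atoms. Each other stage uses at most $(1+o(1))(I(v_{j+1})-I(v_j))$ atoms, because $1/H$ is nondecreasing. The last value of $v_j$ is below $A+r$, so the total is at most $(1+o(1))(I(A)+\eta/(ca))$.

#### Step IV: Joining the Two Halves

Translate the atoms of Step III so that the final $x_j$ is zero, and call the final value $v_+\ge A$. Perform the same construction for the swapped pair, with final value $v_-\ge A$, and reflect it onto $(-\infty,0]$.

Each half may be rescaled freely. Give the right half the total masses $(c_+,\,c_+e^{-v_+})$ under $(P,Q)$, and the left half the masses $(c_-e^{-v_-},\,c_-)$, where
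$$c_\pm=\frac{1-e^{-v_\mp}}{1-e^{-v_+-v_-}}.$$
The combined $w$ and $q$ are then probability vectors. Condition (3) holds for $u\ge0$ by Step III and for $u\le0$ by symmetry. Theorem 1 supplies a machine with these laws.

Label the right half $P$ and the left half $Q$. The two errors satisfy $\beta\le e^{-A}(1-\alpha)$ and $\alpha\le e^{-A}(1-\beta)$. Adding these gives $\alpha+\beta\le2\delta$, which proves the upper bound. ∎

### A.3. Proof of Proposition 1

For the coin, $a=4\varepsilon(1+o(1))$, and uniformly in $\theta\in[a,2a)$,
$$d(\theta)=(1+O(a))\,\frac{2a-\theta}{2}.\tag{13}$$
When $2\lambda\le a^2$, the function $\theta-2\lambda/(2a-\theta)$ has supremum $2a-2\sqrt{2\lambda}$ on $[a,2a)$.

Note that $2t_0=\sinh^2(A/2)$. For $t>t_0$, formula (1) therefore gives, uniformly in $v\in[0,A]$,
$$M(\lambda(v))=2a\Big(1-\frac{\sinh(v/2)}{\sqrt{2t}}\Big)+o(a).$$
The hypothesis of Theorem 2 holds, and (2) follows.

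By (3), $S^*(n,\delta)$ is nonincreasing in $n$. The integral in (2) diverges as $t\downarrow t_0$, which proves the claim for $t\le t_0$. ∎

## B. Proof of Results in the Free Stopping Extension

### B.1. Proof of Theorem 3

Given atoms, put $q_s=w_se^{-u_s}$. Let $E$ be the disjoint union of the pairs $(w_sP,\,q_sQ)$ and of one point with masses $(1,1)$. Let $F$ have masses $(w_s,q_s)$ on the working states, and masses $(1-\alpha,\beta)$ and $(\alpha,1-\beta)$ on the halting states. The total masses of $E$ and $F$ agree.

Since $\alpha+\beta<1$, the halting states contribute $g_{\alpha,\beta}(u)+(1-e^u)^+$ to $\Phi_F(u)$. By (5), condition (4) is therefore equivalent to $\Phi_E\ge\Phi_F$.

*(i) implies (ii).* The target $g_{\alpha,\beta}$ is nonincreasing in each error, so we may take $\alpha$ and $\beta$ to be the machine's actual errors. Let $w_s$ and $q_s$ be the expected numbers of visits to working state $s$ under $P$ and $Q$. They vanish together, and they sum to $\mathbb E_P\tau$ and $\mathbb E_Q\tau$.

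Every visit to a state is either the initial one or the result of a transition from a working state. Hence $(K,\iota)$ carries $E$ to $F$, and Theorem A gives (4).

*(ii) implies (i).* Theorem A gives a Markov kernel carrying $E$ to $F$. Use it as $(K,\iota)$. Restricted to the working states, it satisfies $w=\iota+wK_P$. Iterating gives
$$\sum_{j\ge0}\iota K_P^j\le w.$$
The left side is the machine's vector of expected visits under $P$. Thus $\mathbb E_P\tau\le n_P$, and the machine halts almost surely.

The same inequality shows that its two halting probabilities under $P$ are at most $1-\alpha$ and $\alpha$. They sum to one, so they equal these values. The argument under $Q$ is identical. ∎

### B.2. Proof of Theorem 4

By Theorem 3, $V(\mu)$ is the least total cost of atoms satisfying (4) with $g=g_{\delta,\delta}$, where an atom costs
$$1+\mu w_s\frac{1+e^{-u_s}}{2}.$$
For $u\ge0$ we have $g(u)=(1-\delta-\delta e^u)^+$, which vanishes beyond $A$. Swapping the hypotheses preserves the cost and the target. It therefore suffices to treat $[0,A]$ with $\psi$, since $[-A,0]$ is treated identically with $\tilde\psi$.

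Divide $[0,A]$ into $J=\lceil\sqrt{A/a}\rceil$ cells $[x,x+r]$ of length $r=A/J$. Write $f(u)=\psi(\mu G(u))$, which is nonincreasing.

*Lower bound.* We may assume $r>2a$, since otherwise $A/a$ is bounded and there is nothing to prove. In every cell except the last, the atoms in $(x,x+r)$, divided by $g(x+r)$, form a cover of length $r-2a$. Their total cost is therefore at least $(r-2a)f(x+r)$.

*Upper bound.* Choose $f'$ slightly larger than $f(x)$, and apply Lemma 2(b) with the prices $\mu G(x)/f'$ and $1/f'$. This gives a cover of the cell, with atoms inside it, such that
$$S+\mu G(x)W\le(r+4a)f(x).$$
Multiply its weights by $g(x)$. It then dominates $g$ on the cell, at cost at most $(r+4a)f(x)$.

*Summation.* Both Riemann sums differ from $\int_0^Af$ by at most $2rf(0)$. The target $g$ is concave on $[0,A]$, so $G(A/2)\ge G(0)/4$. Since $\psi$ is concave, nonnegative and nondecreasing, $f(A/2)\ge f(0)/4$. Hence $\int_0^Af\ge Af(0)/8$, and the relative error is $O(1/J+a/r)=O(\sqrt{a/A})$. ∎

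### B.3. Proof of Proposition 2

For the coin, $\tilde\psi=\psi$. Both parts use the following observation.

Suppose that rescaled optimal values $\inf(s+mt)$ converge, for every $m>0$, to a differentiable function $V_0(m)$. Let $(s,t)$ be a near-minimizer at $m$. The line $m'\mapsto s+m't$ lies above the value at every $m'$, and meets it at $m$ up to $o(1)$. Hence $t\to V_0'(m)$ and $s\to V_0(m)-mV_0'(m)$. This limit is optimal, because it minimizes $s+mt$.

*(a)* Take $\mu=am$, $s=aS$ and $t=a^2\bar n$. Substitute $\theta=2a/(1+y)$ in (1) and use (13). Theorem 4 gives
$$V_0(m)=\int_0^A\inf_{0<y\le1}\Big[1+y+mG\frac{(1+y)^2}y\Big]du=\int_0^A\big(\sqrt{mG}+\sqrt{1+mG}\big)^2du.$$
The minimizer is $y=\sqrt{mG/(1+mG)}$, and $V_0'(m)=\int_0^AG(1+y)^2/y\,du$. Since $a\sim4\varepsilon$, the claim follows.

*(b)* Take $\mu=m$, $s=S/A$ and $t=\bar n/A$. For each $z\in(0,1)$ we have $G(zA)\to\frac12$, so Theorem 4 gives $V_0(m)=2\psi(m/2)$.

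The function $1/d$ is strictly convex. The minimizer $\theta$ of $\psi$ in (1) is therefore unique, and $\psi$ is differentiable with $\psi'=1/(\theta d(\theta))$. Every $\theta\in[a,2a)$ is the minimizer for some $x>0$. Indeed, the first-order condition $x[\theta(1/d)'-1/d]=1$ has a positive solution, because
$$\frac{(1/d)'}{1/d}=\frac1{1-e^{\theta-2a}}>\frac1{2a-\theta}\ge\frac1\theta.$$
The observation now gives the stated limits. ∎

## C. Supplementary Lemmas

**Lemma 1.** *The kernel is continuous and nonnegative. It is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Moreover $k(0)>0$, $\int k=D$ and $\tilde k(u)=e^uk(-u)$. If $|\ell|\le a$, then $k\le a$ and $k$ vanishes outside $(-a,a)$.*

*Proof.* Since $\mathbb E_QL=1$,
$$k(u)=\mathbb E_Q(L-e^u)^+\ \ (u\ge0),\qquad k(u)=\mathbb E_Q(e^u-L)^+\ \ (u\le0).$$
Integrating gives $\int k=\mathbb E_Q[L\log L-L+1]=D$. If $|\ell|\le a$, then $k(0)=\mathbb E_Q(1-L)^+\le1-e^{-a}\le a$. The remaining claims can be read from the two formulas. ∎

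**Lemma 2.** *Suppose $|\ell|\le a$.*

*(a) Every cover has $R\le2aS$.*

*(b) Let $x,y\ge0$ be prices, and suppose that some cover has $xW+yS\le R$. Then every interval of length $r$ has a cover, with all atoms inside the interval, such that $xW+yS\le r+3a$.*

*(c) For all $\lambda$, $|\tilde M(\lambda)-M(\lambda)|\le2a(e^a-1)$.*

*(d) If $\lambda\ge D$, then $M(\lambda)=0$. If $\lambda\le(1-c)D$ with $0<c<1$, then $M(\lambda)\ge c^2D/(4a)$.*

*Proof.* (a) Each translate of $k$ vanishes outside an interval of length $2a$.

(b) Laying copies end to end preserves the inequality and makes $R$ arbitrarily large. Cut the covered interval into $J=\lfloor R/(r+2a)\rfloor$ disjoint open segments of length $r+2a$. The atoms in each segment cover its middle part, of length $r$. The cheapest segment costs at most $R/J$, which is at most $r+3a$ for large $R$.

Finally, move each atom outside the middle part to the nearest endpoint. Because $k$ is unimodal with its peak at zero, the result is still a cover.

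(c) Reflecting a cover and multiplying its weights by $e^a$ gives a cover for $\tilde k$. If $R>\lambda W$, then $\lambda W/S<2a$ by (a), so the objective falls by at most $2a(e^a-1)$. The same argument applies with the kernels exchanged.

(d) Integrating the covering inequality gives $R\le DW$, which proves the first claim.

For the second, note that the superlevel sets of $k$ are intervals. An interval of length $b$ contains at least $b/\theta-1$ points of any grid with spacing $\theta$. Integrating over levels gives
$$\sum_{j\in\mathbb Z}k(u-j\theta)\ge D/\theta-a.$$
For $\theta<D/a$, long grids with weight $\theta/(D-a\theta)$ per atom therefore show that
$$M(\lambda)\ge\theta\Big(1-\frac{\lambda}{D-a\theta}\Big).$$
Take $\theta=cD/(2a)$. ∎

**Lemma 3.** *For the coin, $M$ and $\psi$ are given by (1).*

*Proof.* Here $k(u)=p-(1-p)e^u$ on $[0,a]$ and $k(u)=pe^u-(1-p)$ on $[-a,0]$. In particular, $d(\theta)=k(a-\theta)$.

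*Equal spacing attains (1).* Fix $\theta\in[a,2a)$. On $[0,\theta]$, the function $k(u)+k(u-\theta)$ is piecewise linear in $e^u$. Its minimum is thus attained at one of $0$, $\theta-a$, $a$ and $\theta$.

At each of these points it is at least $d(\theta)$, because $k(0)\ge d(\theta)$ and $k(\theta-a)=e^{\theta-a}d(\theta)$. Hence $S$ atoms with spacing $\theta$ and weight $1/d(\theta)$ each form a cover of length $(S-1)\theta$. Let $S\to\infty$.

*No cover does better.* Take any cover of $[0,R]$, and set $x_0=-a$. As long as $x_i+a\le R$, let $x_{i+1}$ be the larger of $x_i+a$ and the position of the first atom above $x_i$.

The point $x_i+a$ is covered, so that atom exists and lies below $x_i+2a$. Thus $\theta_i=x_{i+1}-x_i$ lies in $[a,2a)$, and $(x_i,x_{i+1}]$ contains an atom. If the procedure takes $J$ steps, then
$$J\le S,\qquad \sum_{i<J}\theta_i>R.\tag{14}$$

Define
$$Y(u)=\sum_{i<J}\frac{k(x_i+a-u)}{d(\theta_i)}.$$
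We claim that $Y\le1$ at every atom. The function $Y$ vanishes outside $(x_0,\,x_J+a)$. At $x_j$ with $1\le j\le J$, only the term $i=j-1$ is nonzero, so $Y(x_j)=1$.

By construction, every remaining atom lies in an interval $(x_j,x_j+a)$ with either $x_{j+1}=x_j+a$ or $j=J$. No term of $Y$ has its peak inside such an interval, so $Y$ is convex in $e^{-u}$ there. It is at most one at both endpoints, which proves the claim.

Using the covering inequality at the points $x_i+a$, we obtain
$$W\ \ge\ \sum_sw_sY(u_s)\ \ge\ \sum_{i<J}\frac1{d(\theta_i)}.$$
Together with (14), this gives
$$R-\lambda W\le\sum_{i<J}\Big(\theta_i-\frac\lambda{d(\theta_i)}\Big)\le S\max_\theta\Big(\theta-\frac\lambda{d(\theta)}\Big)^+$$
and
$$S+xW\ge\sum_{i<J}\Big(1+\frac x{d(\theta_i)}\Big)\ge R\,\min_\theta\frac{1+x/d(\theta)}\theta.$$
These are the two remaining inequalities in (1). ∎
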